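# The Size Error of the Pivotal Bootstrap for Multi-population Functional Means in Growing Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equality of $k$ mean functions can be tested by projecting the curves on $p$ basis functions and bootstrapping a statistic studentised by the $k$ sample covariance matrices. We determine the accuracy of this test when $p$ grows with the sample size $n$. The covariances are unequal and have arbitrary spectra, and the scores may be dependent and non-Gaussian. For $n^{\varepsilon}\le p\le n^{1-\varepsilon}$, the size error is $O(p^{3/2}/n)$ for chi-square calibration, $O(p^{5/2}/n^2)$ for the bootstrap, and $O(p^{r+3/2}/n^{r+1})$ for its $r$-fold iterate. Each rate is attained, with an explicit constant. We also construct a test that uses $n^{o(1)}$ resamples and is valid for $p$ up to $n/(\log n)^{C_0}$.

*Keywords:* Behrens–Fisher problem; Edgeworth expansion; Iterated bootstrap; $k$-sample problems.

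## 1 Introduction

### 1.1 Statement of the problem

Xu, Wood and Yang (2025), XWY below, compare $k$ mean functions by applying the statistic of James (1954) to a growing number $p$ of basis scores. They prove normal limits for the statistic and its bootstrap version. Their whitened scores have independent entries, and the smallest eigenvalue of the score covariance matrices must satisfy $p\lambda_{\min}^{-2}=o(\sqrt n)$. For fixed covariance operators $\lambda_{\min}=O(1/p)$, so this forces $p=o(n^{1/6})$. For Brownian motion it forces $p=o(n^{1/10})$.

The main reason to bootstrap a pivotal statistic is higher-order accuracy. XWY note that there is little theory for this in growing dimension, and they expect the bootstrap to keep its advantage when $p\ll n$. We answer three questions.

**(i)** By how much does the bootstrap improve on first-order calibration?

**(ii)** How many scores can it support?

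**(iii)** Can resampling support nearly as many scores as there are curves?

### 1.2 Literature review

In fixed dimension, the accuracy of pivotal and iterated bootstrap methods is due to Hall (1986, 1992), Beran (1988) and Hall and Martin (1988).

For Gaussian likelihood ratio tests of means with a common covariance, He et al. (2021) found the dimension thresholds $n^{2/3}$ and, after Bartlett correction, $n^{4/5}$. Pan and Zhou (2011) and Li, Pan and Zhou (2026) treat Hotelling's statistic for independent entries with $p$ proportional to $n$.

Bootstrap approximations for quadratic forms and Euclidean balls are given by Pouzo (2015), Zhilova (2022) and Fang and Koike (2024). They do not give the higher-order size error under matrix studentisation. Recent higher-order theory concerns coordinate maxima and order statistics (Koike, 2024; Song and Feng, 2026). El Karoui and Purdom (2018) show that the bootstrap fails in regression when $p\asymp n$.

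The closest idea to ours is the bootstrap chain of Koltchinskii (2017) and Koltchinskii and Zhilova (2021), which reduces the bias of smooth functionals in Gaussian models. Our chain is nonparametric, and we need its effect on tail probabilities.

### 1.3 Our contributions

**(C1) Higher-order accuracy.** Each bootstrap level multiplies the order of the size error by $p/n$ (Theorem 1). The bootstrap improves on chi-square calibration for every law in our class, as XWY anticipated (Corollary 1).

**(C2) Sharpness.** We find the leading error constant at every level for balanced Gaussian designs (Theorem 2). In unbalanced heteroscedastic designs the error can have the opposite sign, and the size of the bootstrap test can tend to one.

**(C3) Nearly linear dimension.** One inexpensive test is valid for $p\le n/(\log n)^{C_0}$, a range that no fixed number of levels reaches (Theorem 3).

### 1.4 Structure of the article

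Section 2 states the results and Section 3 discusses their use. Section 4 states the main lemmas and proves the theorems. Section 5 lists limitations. The lemmas are proved in the Supplementary Materials.

## 2 Hypothesis test for k samples

### 2.1 Preliminaries

Group $j$ consists of $n_j$ independent copies of a random function $X_j\in L^2[0,1]$ with covariance operator $K_j$. The groups are independent, and $H_0$ states that their mean functions agree. The first $p$ scores in a fixed orthonormal basis have mean $\mu_j$ and covariance $\Sigma_j$. Put
$$n=\sum_j n_j,\quad \pi_j=n_j/n,\quad \gamma=p/n,\quad d=(k-1)p,\quad \sigma=\sqrt{2d}.$$

We always assume the following, for fixed $k\ge2$, $\pi_*>0$ and $\vartheta\ge1$.

**(A1)** $\pi_j\ge\pi_*$, and each $\Sigma_j$ is nonsingular.

**(A2)** $\|\langle X_j-\mathbb EX_j,f\rangle\|_q\le\vartheta q^{\vartheta}\|\langle X_j-\mathbb EX_j,f\rangle\|_2$ for all $f\in L^2[0,1]$ and $q\ge2$.

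Condition (A2) does not involve the basis or the eigenvalues. It holds for Gaussian processes, polynomials in Gaussian processes, and Itô integrals with volatility bounded above and below. It also holds for expansions with independent, uniformly subexponential standardised scores. The laws may depend on $n$, so our conclusions are uniform over this class.

In one place we need a substitute for Cramér's condition.

**(A3)** $X_j$ is the sum of two independent processes, one of which is Gaussian with covariance operator $K_j/\vartheta$.

The statistic of XWY is
$$T_{\rm FLRT}=\min_{m\in\mathbb R^p}\sum_jn_j(\bar y_j-m)^\top\hat\Sigma_j^{-1}(\bar y_j-m),$$
where $\bar y_j$ and $\hat\Sigma_j$ are the empirical mean and covariance of the scores. As in XWY, $Q$ is the orthogonal projection of $\mathbb R^{kp}$ whose kernel is $\{(n_j^{1/2}\Sigma_j^{-1/2}m)_{j\le k}:m\in\mathbb R^p\}$. Its $p\times p$ blocks are $Q_{ij}$.

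### 2.2 Bootstrap

A *state* $P=(P_1,\dots,P_k)$ is a list of $k$ distributions. To sample from $P$, draw $n_j$ independent points from each $P_j$ and let $P'$ be the list of empirical distributions. Let $P^0$ be the population state, and let $P^{s+1}$ be sampled from $P^s$. Thus $P^1$ is the data and $P^2$ is a groupwise bootstrap sample.

Fix a $d\times kp$ matrix $H=(H_1,\dots,H_k)$ with kernel $\{(m,\dots,m)\}$. Let $D$ stack the differences between the means of $P_j'$ and $P_j$, and let $V'=\operatorname{diag}\{\operatorname{Cov}(P_j')/n_j\}$. Define
$$T(P',P)=(HD)^\top(HV'H^\top)^{-1}HD,\qquad T_s=T(P^{s+1},P^s),$$
with $T=0$ if the matrix is singular. Under $H_0$, $T_0=T_{\rm FLRT}$, and $T_1$ is the recentred bootstrap statistic of XWY. We take this contrast form as the definition. The two forms agree whenever the group covariance matrices are invertible.

Let $\tau\in\{0,1/\log n\}$, let $\zeta\sim N(0,1)$ be independent of everything else, and put
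$$Y(P',P)=\{T(P',P)-d\}/\sigma+\tau\zeta .$$
The choice $\tau=1/\log n$ is a vanishing randomisation that makes (A3) unnecessary.

Fix $\alpha\in(0,1)$, and let $c_0$ be the upper $\alpha$ quantile of $(\chi_d^2-d)/\sigma+\tau\zeta$. Following the additive iteration of Hall (1986), define
$$\theta_r(P)=\text{upper $\alpha$ quantile of }Y(P',P)-c_r(P')\text{ under }P,\qquad c_{r+1}=c_r+\theta_r .$$
The *test of order $r$* rejects when $(T_{\rm FLRT}-d)/\sigma+\tau\zeta>c_r(P^1)$. Denote its size by $\alpha_r$. For $\tau=0$, order 0 is the chi-square test, order 1 is the XWY test with unlimited resamples, and order 2 is the double bootstrap.

Write $\Phi$, $\phi$ and $z_\alpha$ for the standard normal distribution function, density and upper $\alpha$ quantile. Put
$$e_r=p^{r+3/2}/n^{r+1}=\sqrt p\,\gamma^{r+1}.$$

**Theorem 1.** *Fix $r\ge0$ and $\varepsilon>0$. Suppose that $H_0$ holds, $p\to\infty$ and $p\le n^{1-\varepsilon}$. There are nonrandom $\delta_r=O(e_r)$ with the following properties.*

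*(a) $\alpha_r=\Phi(\delta_r-z_\alpha)+o(1)$.*

*(b) Suppose also that $p\ge n^\varepsilon$, and that (A3) holds or $\tau=1/\log n$. Then*
$$\alpha_r=\Phi(\delta_r-z_\alpha)+o(e_r).$$
*In particular, $\alpha_r-\alpha=O(p^{r+3/2}/n^{r+1})$.*

*(c) $\delta_0\ge(1+o(1))\,d^2/(n\sigma)$.*

The next corollary is immediate.

**Corollary 1.** *Under the conditions of Theorem 1(b), $\alpha_0-\alpha\asymp\min(1,p^{3/2}/n)$ for every law. If $p=o(n^{4/5})$, then $(\alpha_1-\alpha)/(\alpha_0-\alpha)\to0$. This ratio is $O(p/n)$ if $p=O(n^{2/3})$.*

A permutation is *simple* if it maps no proper interval with at least two elements onto an interval. For $m\ge4$ let $\mathsf s_m$ count the simple permutations of length $m$, giving $2,6,46,338,\dots$. Set $\mathsf s_2=\mathsf s_3=0$.

**Theorem 2.** *In Theorem 1, let the curves be Gaussian, and put $g_j=\operatorname{tr}(Q_{jj})/n_j$.*

*(a) For all covariance operators,*
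$$\sigma\delta_1=\sum_jn_jg_j^3-2\sum_{i,j}g_ig_j\|Q_{ij}\|_F^2+o(p^3/n^2).$$

*(b) Suppose that $g_1=\dots=g_k$, as holds for equal covariances and sample sizes. Then*
$$\delta_r=(a_r+o(1))\frac{d^{r+3/2}}{\sqrt2\,n^{r+1}},\qquad a_0=1,\qquad a_r=-\frac{r!}{2^r}(\mathsf s_{r+3}-\mathsf s_{r+1})<0\quad(r\ge1).$$

The constants are $1,-1,-3,-33,-498,\dots$. In case (b), therefore, $\alpha_r\to\alpha$ **if and only if** $p=o(n^{(2r+2)/(2r+3)})$. Below this threshold, and for $p\ge n^\varepsilon$,
$$\alpha_r-\alpha\sim a_r\,\phi(z_\alpha)\,\frac{d^{r+3/2}}{\sqrt2\,n^{r+1}}.$$

**Remark 1.** The bootstrap is conservative in case (b), but not in general. Take $k=2$, $n_2=40n_1$ and $K_2=200K_1$. Then $g_1=8g_2=p/(6n_1)$, and part (a) gives $\sigma\delta_1\sim(19/9)\,pg_2^2>0$. The size of the bootstrap test therefore tends to one when $n^{4/5}\ll p\le n^{1-\varepsilon}$.

### 2.3 A test for nearly linear dimension

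**Algorithm 1 (chain test).** Put $r=\lceil\log n/\log\log n\rceil$ and $B=8^r$.

**Step 1.** Starting from the data $P^1$, generate $B$ independent chains $P^2,\dots,P^{r+1}$.

**Step 2.** For $1\le s\le r$, let $\bar T_s$ be the average of $T_s$ over the chains.

**Step 3.** Compute $\hat m=\sum_{s=1}^r(-1)^{s-1}\binom rs\bar T_s$.

**Step 4.** Reject if $T_{\rm FLRT}>\hat m+\sigma z_\alpha$.

This takes $rB=n^{o(1)}$ resamples. Drawing one resample per level follows the fast double bootstrap (Davidson and MacKinnon, 2007; Chang and Hall, 2015).

**Theorem 3.** *There is $C_0=C_0(k,\pi_*,\vartheta)$ such that, under $H_0$, if $p\to\infty$ and $p\le n/(\log n)^{C_0}$, then*
$$(T_{\rm FLRT}-\hat m)/\sigma\xrightarrow{d}N(0,1).$$

Let $\Lambda=\min_m\sum_jn_j(\mu_j-m)^\top\Sigma_j^{-1}(\mu_j-m)$. This is the noncentrality $v^\top Qv$ of XWY.

**Corollary 2.** *Let $p\to\infty$. Consider the chain test in the range of Theorem 3, or the test of order $r$ with $e_r\to0$.*

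*(a) The power tends to one if $\Lambda/p\to\infty$. This includes every fixed alternative.*

*(b) If the centred laws are symmetric and $\Lambda/\sigma\to\lambda<\infty$, the power tends to $\Phi(\lambda-z_\alpha)$.*

## 3 Practical advice for implementation

The table shows how many scores each calibration supports. Decay of the eigenvalues imposes no further restriction, so the same ranges apply to rough and smooth curves in any basis satisfying (A1).

| Calibration | Size error | Range of validity |
|---|---|---|
| Chi-square | $O(p^{3/2}/n)$ | $p=o(n^{2/3})$ |
| Bootstrap | $O(p^{5/2}/n^2)$ | $p=o(n^{4/5})$ |
| Double bootstrap | $O(p^{7/2}/n^3)$ | $p=o(n^{6/7})$ |
| Chain test | $o(1)$ | $p\le n/(\log n)^{C_0}$ |

By Remark 1, an inaccurate bootstrap should not be presumed conservative when the design is very unbalanced. All results assume that the basis and $p$ are chosen without using the test data.

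## 4 Proofs of Theorems

### 4.1 Main lemmas

**Reduction.** Let $\Omega=\sum_jH_j\Sigma_jH_j^\top/n_j$. Replace each score vector $y$ in group $j$ by
$$x=\sqrt n\,\Omega^{-1/2}H_j(y-\mu_j)/n_j\in\mathbb R^d,$$
and regard states as laws of $x$. The observations $x_1,\dots,x_n$ are independent and centred. Their group covariances $C_j$ satisfy
$$\sum_j\pi_jC_j=I,\qquad\|\langle u,x_i\rangle\|_q\le Cq^\vartheta|u|. \tag{1}$$
With $A_j=\Omega^{-1/2}H_j\Sigma_j^{1/2}/\sqrt{n_j}$, we have $\pi_jC_j=A_jA_j^\top$ and $Q_{ij}=A_i^\top A_j$.

Writing $\mu(P_j)$ for the mean of $P_j$, we have $T(P',P)=\xi^\top M(P')^{-1}\xi$, where
$$\xi=\sqrt n\sum_j\pi_j\{\mu(P_j')-\mu(P_j)\},\qquad M(P)=\sum_j\pi_j\operatorname{Cov}(P_j).$$
For a truncation level $L$ put
$$u_l=\xi^\top\{I-M(P')\}^l\xi,\qquad U=\sum_{l=0}^Lu_l,\qquad W=\sum_{l=0}^L(I-M)^l .$$
We write $\xi_s$, $u_{l,s}$ and $U_s$ for the values at $(P^{s+1},P^s)$. Let $\mathcal TF(P)=\mathbb E_PF(P')$ and $\Delta=I-\mathcal T$.

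An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-D})$ for every $D$. We write $X\prec a$ or $X=O_\prec(a)$ if $|X|\le n^\delta a$ w.o.p. for every $\delta>0$. In Lemmas 1–4, $C$ depends only on $k,\pi_*,\vartheta$.

**Graph polynomials.** Let $\Gamma$ be a multigraph, loops allowed, whose vertices have colours $j(v)\in\{1,\dots,k\}$. Its *size* is the number of vertices plus edges. Its *cycle rank* is $\beta(\Gamma)=\#\text{edges}-\#\text{vertices}+\#\text{components}$. Define
$$J_\Gamma(P)=p^{-\beta(\Gamma)}\int\prod_{\text{edges }vv'}\langle x_v,x_{v'}\rangle\prod_v dP_{j(v)}(x_v).$$

A *graph polynomial* is a finite formal sum $F=\sum a_{\Gamma,t}\gamma^tJ_\Gamma$ with $t\ge0$. Its size is the largest size of its graphs, and $\|F\|_\rho=\sum|a_{\Gamma,t}|\rho^t$. Products correspond to disjoint unions, so this norm is submultiplicative. Let $\mathcal G$ be the algebra of sequences of graph polynomials, indexed by $n$, with bounded size and bounded $\|\cdot\|_1$.

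**Lemma 1.** *If $\Gamma$ has size at most $N$, where $N\ge2$, then $|J_\Gamma(P^0)|\le N^{CN}$.*

**Lemma 2.** *If $F$ is a graph polynomial of size at most $N$, then so is $\Delta F$, and $\Delta F$ is divisible by $\gamma$. If $CN^2\rho\le1$, then $\|\Delta F\|_\rho\le CN^2\rho\|F\|_\rho$. Moreover $\Delta\mathcal G\subset\gamma\mathcal G$.*

**Lemma 3.** *Take $a$ statistics of the form $u_l$ and $a'$ of the form $J_\Gamma(P')$. Let $N\ge2$ bound the sum of the numbers $l+1$ and of the graph sizes. The joint cumulant under $P$ is $n^{1-a'}F(P)$, where $F$ has size at most $CN$ and $\|F\|_1\le N^{CN}$. If $a'\le1\le a$, then $F$ is divisible by $\gamma$. For fixed $L$ and $m\ge1$,*
$$\kappa_m(U\mid P)\in2^{m-1}(m-1)!\operatorname{tr}\{(MW)^m\}(P)+p\gamma\,\mathcal G. \tag{2}$$

We record three consequences.

First, take $a$ copies of $U/\sigma$ and $a'\ge1$ variables $\sqrt p\,\gamma^{t_i}F_i(P')$, with $t_i\ge1$ and $F_i\in\mathcal G$. If $m=a+a'\ge2$, then
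$$\text{their joint cumulant lies in }p^{1-m/2}\gamma^{t_1+1}\mathcal G. \tag{3}$$
Indeed, the power of $\gamma$ is $\sum t_i+a'-1$, with one further power when $a'=1$.

Second, the martingale decomposition
$$\operatorname{Var}F(P^s)=\sum_{t<s}\mathbb E\operatorname{Var}\{\mathcal T^{s-1-t}F(P^{t+1})\mid P^t\} \tag{4}$$
expresses this variance as $n^{-1}$ times a graph polynomial evaluated at $P^0$.

Third, the coefficients produced in the proofs of Lemmas 2 and 3 are polynomials in $1/p$ and $\pi_j^{\pm1}$. So the resulting moment formulas remain valid when $p,\pi,P^0$ are frozen and $n$ runs through multiples of its actual value. We call this the *frozen limit*. If such a formula is a polynomial $f(\gamma)$ that is $O(\gamma^m)$ in the frozen limit, its first $m$ coefficients vanish. Hence
$$|f(\gamma)|\le(\gamma/\rho)^m\|f\|_\rho\qquad(\gamma\le\rho). \tag{5}$$
In the frozen limit all moments of $\xi_s$ and $\sqrt n\{M(P^s)-I\}$ are bounded. This follows from the Marcinkiewicz–Zygmund inequality, applied conditionally at each level.

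**Lemma 4.** *(a) If $\Gamma$ has size at most $N$, $q$ is even and $Cs(qN)^2\gamma\le1$, then $\|J_\Gamma(P^s)\|_q\le(qN)^{CN}$.*

*(b) If $s,m\ge1$ and $Csm^2\gamma\le1$, then $\mathbb E\operatorname{tr}\{I-M(P^s)\}^{2m}\le p(2sm)^{Cm}\gamma^m$.*

*(c) $\mathbb E|\xi_s|^2\le d$ for all $s$. For fixed $s$ and $p\le n^{1-\varepsilon}$, we have $|\xi_s|^2\prec p$, $\|I-M(P^s)\|\prec\sqrt\gamma$, and $F(P^s)\prec1$ for $F\in\mathcal G$.*

Fix $A,\varepsilon'>0$ and put $J=2\lceil\log^5n\rceil$. Call a random variable $R$ *regular* if its cumulants satisfy $|\kappa_2-1|\le n^{-2\varepsilon'}$ and $|\kappa_m|\le n^{-m\varepsilon'}$ for $3\le m\le J$, and if
$$\int_{\log^2n\le|t|\le n^A}|\mathbb Ee^{itR}|\,e^{-\tau^2t^2/2}\,dt\le n^{-A}. \tag{6}$$

**Lemma 5.** *There are a fixed $m_0$ and polynomials $\Pi=\Pi_n$, of bounded degree and with bounded coefficients, such that the following holds. For regular $R$, put $\tilde\theta=\kappa_1+\Pi(\kappa_2,\dots,\kappa_{m_0})$. Then, uniformly in $R$ and $x$,*
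$$\mathbb P(R+\tau\zeta\le\tilde\theta+x)=\Phi(z_\alpha+x)+o(1)\,|x|+O(n^{-A}).$$

**Lemma 6.** *Assume (A3) and $n^\varepsilon\le p\le n^{1-\varepsilon}$, and fix $s$ and $L$. Let $f$ be a function of states that is unchanged by translating the groups. Then, w.o.p., the law of $U_s/\sigma-f(P^{s+1})$ given $P^s$ satisfies (6).*

### 4.2 Proof of Theorem 1

Put $A=r+2$. Fix $L\ge2r+4$ so large that $p\gamma^{(L+1)/2}\le n^{-A-1}$. Since $MW=I-(I-M)^{L+1}$, Lemma 4 gives, for fixed $s$ and $m$,
$$|T_s-U_s|+|\operatorname{tr}\{(MW)^m\}(P^s)-d|\prec p\gamma^{(L+1)/2}. \tag{7}$$
By (2), we may write $\mathbb E_PU=\operatorname{tr}(MW)(P)+\sigma b(P)$ with $b\in\sqrt p\,\gamma\,\mathcal G$. Define
$$\delta_r=\Delta^rb(P^0).$$
Lemmas 1 and 2 give $\delta_r=O(e_r)$.

**Part (a).** Put $\check c_i=z_\alpha+\sum_{l<i}\Delta^lb$. We show by induction on $i$ that $c_i(P^s)=\check c_i(P^s)+o_p(1)$ for every fixed $s$. The case $i=0$ is the central limit theorem.

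Consider $(U_s-d)/\sigma-\check c_i(P^{s+1})$ given $P^s$. Since $\mathcal T\sum_{l<i}\Delta^l=I-\Delta^i$, its mean is $\Delta^ib(P^s)-z_\alpha+o_p(1)$. By (2), (3) and (7), its variance tends to one and each higher cumulant tends to zero, in probability. The method of moments, (7) and the induction hypothesis now show that
$$Y(P^{s+1},P^s)-c_i(P^{s+1})-\Delta^ib(P^s)+z_\alpha \tag{8}$$
converges conditionally to $N(0,1)$, in probability. Hence $\theta_i(P^s)=\Delta^ib(P^s)+o_p(1)$, which completes the induction. Taking $s=0$ and $i=r$ in (8) proves (a).

**Part (b).** Use Lemma 5 with $\varepsilon'=\varepsilon/7$. Let $\tilde c_0$ be the value of $\Pi$ at the cumulants of $(\chi_d^2-d)/\sigma$. That variable is regular, so $c_0=\tilde c_0+O(n^{-A})$.

Define recursively
$$R_i=(U-d)/\sigma-\tilde c_i(P'),\qquad\tilde\theta_i=\kappa_1^{(i)}+\Pi(\kappa_2^{(i)},\dots,\kappa_{m_0}^{(i)}),\qquad\tilde c_{i+1}=\tilde c_i+\tilde\theta_i .$$
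Here $\kappa_m^{(i)}(P)$ is the $m$th cumulant of $R_i$ under $P$, with the term $\operatorname{tr}\{(MW)^m\}$ from (2) replaced by $d$. By (7), this replacement changes it by $O(n^{-A})$ w.o.p. at each $P^s$. Every $\tilde c_i$ is unchanged by translating the groups.

*Step 1: each level gains a factor $\gamma$.* We claim that
$$\tilde\theta_i\in\Delta^ib+\gamma^{i+1}\mathcal G\subset\sqrt p\,\gamma^{i+1}\mathcal G. \tag{9}$$
For $i=0$, we have $\kappa_1^{(0)}=b-\tilde c_0$. By (2), the other cumulants differ from their chi-square values by elements of $\gamma\mathcal G$. This gives (9).

Suppose (9) holds up to $i$. Since $R_{i+1}=R_i-\tilde\theta_i(P')$, multilinearity and (3) give
$$\kappa_1^{(i+1)}=\kappa_1^{(i)}-\mathcal T\tilde\theta_i,\qquad\kappa_m^{(i+1)}-\kappa_m^{(i)}\in\gamma^{i+2}\mathcal G\quad(m\ge2).$$
The cumulants of order at least two lie in the algebra $\mathcal G$. So $\tilde\theta_{i+1}\in\Delta\tilde\theta_i+\gamma^{i+2}\mathcal G$, and Lemma 2 gives (9) for $i+1$.

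*Step 2: $R_i$ is regular given $P^s$, w.o.p.* The variance condition follows from (2), (3) and (7). For $3\le m\le J$, Lemma 3 shows that the $m$th cumulant is $p^{1-m/2}$ times a graph polynomial of size at most $Cm$ and norm at most $m^{Cm}$. By Lemma 4(a), its $L^q$ norm is at most $p^{-m/6}(qm)^{Cm}$.

It therefore exceeds $p^{-m/7}$ in absolute value with probability at most $\{(qm)^Cp^{-1/42}\}^{mq}$. Sum over $m$ and take $q$ large. Condition (6) is automatic when $\tau=1/\log n$, and otherwise follows from Lemma 6.

*Step 3: comparison with the exact critical values.* We show by induction that $c_i(P^s)=\tilde c_i(P^s)+O(n^{-A})$ w.o.p. for every fixed $s$. Suppose this holds for $i$. By (7), $Y-c_i(P^{s+1})$ and $R_i+\tau\zeta$ then differ by $O(n^{-A})$ w.o.p.

By Markov's inequality, w.o.p. the exceptional event has probability at most $n^{-A}$ given $P^s$. Step 2 and Lemma 5 therefore give $\theta_i(P^s)=\tilde\theta_i(P^s)+O(n^{-A})$ w.o.p. This completes the induction.

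Finally apply Lemma 5 to $R_r$ at the nonrandom state $P^0$, with $x=-\tilde\theta_r(P^0)+O(n^{-A})$. By (9), $x=-\delta_r+O(\gamma^{r+1})+O(n^{-A})$. Both errors are $o(e_r)$, which proves (b).

**Part (c).** We have $\sigma\delta_0=\mathbb EU_0-d$. This polynomial in $1/n$ equals its linear term plus $O(p\gamma^2)$. We compute the linear term in the frozen limit.

Write $I-M(P^1)=E_2-E_1$, where $E_1=n^{-1}\sum_i(x_ix_i^\top-C_{j(i)})$ and $E_2=\sum_j\pi_j\bar x_j\bar x_j^\top$. Then
$$\mathbb EU_0-d=\mathbb E\,\xi_0^\top(-E_1+E_1^2+E_2)\xi_0+O(n^{-2}).$$
Let $x_{(j)}$ be an observation from group $j$, and put $\varkappa=\sum_j\pi_j(\mathbb E|x_{(j)}|^4-\operatorname{tr}C_j^2)$. Then $n\mathbb E\xi_0^\top E_1\xi_0=\varkappa$. Summing over the three pairings of four indices gives
$$n\mathbb E\xi_0^\top E_1^2\xi_0\to\varkappa+\Big|\sum_j\pi_j\mathbb E|x_{(j)}|^2x_{(j)}\Big|^2+\Big\|\sum_j\pi_j\mathbb Ex_{(j)}^{\otimes3}\Big\|_F^2 .$$
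By Jensen's inequality, $n\mathbb E\xi_0^\top E_2\xi_0\ge\sum_j\pi_j(\operatorname{tr}C_j)^2\ge d^2$. So the linear term is at least $d^2/n$. ∎

### 4.3 Proof of Theorem 2

*Step 1: reduction to a convenient regime.* For Gaussian data, Wick's formula expresses a graph integral as a sum of products of traces of words in the $C_j$. Each trace corresponds to a closed trail. The trails in a product are edge-disjoint, so there are at most $\beta(\Gamma)$ of them.

Hence $\sigma\delta_r/(p\gamma^{r+1})$ is a fixed polynomial in $\gamma$, $1/p$, $\pi_j^{\pm1}$ and the bounded normalised traces $p^{-1}\operatorname{tr}(C_{j_1}\cdots C_{j_l})$. It suffices to find its value at $\gamma=1/p=0$.

Fix $\pi$ and the matrices $C_j$, and replace $C_j$ by $C_j\otimes I_m$. This preserves (1) and the normalised traces. Let $m,n\to\infty$ with $\gamma\asymp n^{-1/(4r+8)}$, keeping the same $L$. By (2), (4) and (7),
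$$T_s=d+\sigma\mathcal T^sb(P^0)+o_p(n\gamma^{r+2}).$$
Therefore
$$\sigma\delta_r=\sum_{s=0}^r(-1)^s\binom rs(T_s-d)+o_p(n\gamma^{r+2}). \tag{10}$$
Errors of order $O_\prec(\sqrt n)$ or $O_\prec(n\gamma^{r+3})$ are negligible here.

*Step 2: a law of large numbers for $T_s$.* Let $w_i$ and $v_i$ count the copies of $x_i$ in $P^{s+1}$ and $P^s$, with $w_i=1$ and $v_i=0$ when $s=0$. These weights are independent of the data. Let $Z_s$ be the Galton–Watson process with Poisson(1) offspring, with $Z_0=1$ and $Z_{-1}=0$.

For $s\ge1$ and $i\ne i'$, the multinomial factorial moments are
$$\mathbb E\{(w_i)_a(w_{i'})_{a'}\mid v\}=(1+O(1/n))\,v_i^av_{i'}^{a'}.$$
By induction on $s$, the joint moments of $(v_i,w_i)$ and $(v_{i'},w_{i'})$ agree up to $O(1/n)$ with those of two independent copies of $(Z_{s-1},Z_s)$. So all weights are $\prec1$. Also, each group average of a polynomial in $(v_i,w_i)$ is within $O_p(n^{-1/2})$ of the corresponding Galton–Watson moment.

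Put $S=n^{-1}\sum_iw_ix_ix_i^\top$ and $\omega_j=n^{-1}\operatorname{tr}(S^{-1}C_j)$. The group means have squared norm $\prec\gamma$, so Lemma 4 gives $\|S-I\|\prec\sqrt\gamma$. We use the usual leave-one-out argument (Bai and Silverstein, 2010). For nonrandom bounded $D$ and $i$ in group $j$, the Sherman–Morrison formula and concentration of Gaussian quadratic forms give
$$x_i^\top DS^{-1}x_i=\frac{\operatorname{tr}(DS^{-1}C_j)}{1+w_i\omega_j}+O_\prec(\sqrt p). \tag{11}$$

Multiply by $w_i/n$ and sum over $i$. This yields
$$\operatorname{tr}D=\operatorname{tr}(DS^{-1}\Theta)+O_\prec(\sqrt p),\qquad\Theta=\sum_j\pi_j\Big\langle\frac{w}{1+w\omega_j}\Big\rangle_jC_j,$$
where $\langle\cdot\rangle_j$ is the average over group $j$. Matrices $D_0\otimes I_m$ form a space of fixed dimension, so this also holds for random bounded $D$ of that form. Taking $D=\Theta^{-1}C_j$ gives
$$\omega_j=n^{-1}\operatorname{tr}(\Theta^{-1}C_j)+O_\prec(n^{-1/2}). \tag{12}$$

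For weight vectors $u,u'$ with entries $\prec1$, put $\mathcal B(u,u')=n^{-1}\sum_{i,i'}u_iu'_{i'}x_i^\top S^{-1}x_{i'}$. Changing the signs of the $x_i$ preserves $S$. So the off-diagonal part is conditionally a Rademacher quadratic form. Its matrix has rank at most $d$ before the diagonal is removed, and norm $\prec1$, so that part is $\prec\sqrt p$. By (11),
$$\mathcal B(u,u')=\sum_iu_iu_i'\ell_i+O_\prec(\sqrt p),\qquad\ell_i=\frac{\omega_{j(i)}}{1+w_i\omega_{j(i)}}.$$

Let $w^j$ be $w$ restricted to group $j$, and let $z_j=\mathcal B(w-v,w^j)$. Woodbury's identity gives
$$T_s=\mathcal B(w-v,w-v)+z^\top\big[\operatorname{diag}(n_j)-\{\mathcal B(w^j,w^{j'})\}_{j,j'}\big]^{-1}z .$$
Consequently
$$\frac{T_s}n=\sum_j\pi_j\Big\{\langle(w-v)^2\ell\rangle_j+\frac{\langle(w-v)w\ell\rangle_j^2}{1-\langle w^2\ell\rangle_j}\Big\}+O_\prec(n^{-1/2}). \tag{13}$$

*Step 3: formal expansion.* Since $\omega_j\prec\gamma$, we may expand (12) and (13) to order $\gamma^{r+2}$ and replace the averages by Galton–Watson moments. The right side of (12) carries a factor $\gamma$, so finitely many iterations determine $\omega_j$ to that order. From now on all series are formal, and $(v,w)=(Z_{s-1},Z_s)$.

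Put $\ell(w)=\omega/(1+\omega w)$, $G(\omega)=\mathbb E\,w\ell$ and $\nabla f(w)=f(w)-f(w-1)$. For $s\ge1$, $w$ is Poisson($v$) given $v$, which gives
$$\mathbb E(w-v)^2\ell=G+\mathbb E\,w(w-1)\nabla^2\ell,\qquad\mathbb E(w-v)w\ell=-\omega^{-1}\mathbb E\,w\nabla\ell .$$
Both identities hold for $s=0$ by inspection. Also $1-\mathbb Ew^2\ell=G/\omega$.

Equation (12) becomes
$$\omega_j=n^{-1}\operatorname{tr}\Big[C_j\Big\{\sum_i\pi_i\omega_i^{-1}G(\omega_i)C_i\Big\}^{-1}\Big], \tag{14}$$
which implies $\sum_j\pi_jG(\omega_j)=d/n$. Thus $T_s-d$ has the expansion $n\sum_j\pi_j\chi_s(\omega_j)$, where
$$\chi_s(\omega)=\mathbb E\,w(w-1)\nabla^2\ell+\frac{(\mathbb E\,w\nabla\ell)^2}{\omega G(\omega)}.$$

Since $\mathbb Ew^2=1+s$, we have $G=\omega-(1+s)\omega^2+\cdots$ and $\chi_s=\omega^2-(1+s)\omega^3+\cdots$. Now $g_j=\operatorname{tr}(C_j)/n$ and $\pi_i\pi_j\operatorname{tr}(C_iC_j)=\|Q_{ij}\|_F^2$. Solving (14) to second order gives
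$$T_s-d=\sum_jn_jg_j^2+(1+s)\Big\{2\sum_{i,j}g_ig_j\|Q_{ij}\|_F^2-\sum_jn_jg_j^3\Big\}+\cdots.$$
With (10), this proves (a).

*Step 4: the balanced case.* Here every $g_j$ equals $g=d/n$, and (14) reduces to $G(\omega)=g$. Write $\chi_s=\sum_{m\ge0}A_m(s)g^{m+2}$.

We have $\mathbb E(Z_{s+1}^m\mid Z_s)=Z_s^m+\binom m2Z_s^{m-1}+\cdots$. By induction, $\mathbb EZ_s^m$ is a polynomial in $s$ with leading term $m!(s/2)^{m-1}$. In particular each $A_m$ is a polynomial.

Let $f(x)=\sum_{m\ge1}m!x^m$. Substitute $\omega=-2x/s$ and $g=-2y/s$, and let $s\to\infty$ coefficientwise. Then
$$-(s/2)G\to f,\qquad(s/2)^2\chi_s\to x^3(f'^2/f-f'').$$
So $A_m$ has degree at most $m$, and its coefficient of $s^m$ is $(-1/2)^m[y^m]\Psi$, where
$$\Psi(y)=-x^3(\log f)''/y\quad\text{at }y=f(x).$$
The alternating sum in (10) annihilates $A_m$ for $m<r$. It gives
$$\sigma\delta_r=\{r!\,2^{-r}[y^r]\Psi+o(1)\}\,ng^{r+2}.$$

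The identity $x^2f'=f-x-xf$ yields $\Psi=\{2y^2-y+x(1-y^2)\}/y^3$. Albert, Atkinson and Klazar (2003, equation (2)) prove that the inverse series of $f$ is
$$x=y-\frac{2y^2}{1+y}-\mathsf S(y),\qquad\mathsf S(y)=\sum_{m\ge4}\mathsf s_my^m .$$
Therefore $\Psi=1-(1-y^2)\mathsf S(y)/y^3$, which gives the stated $a_r$.

For the sign we use a known counting argument. Insert a point into a simple permutation of length $m\ge4$, in one of $(m+1)^2$ cells. The result is simple unless the cell is one of the four corners or one of the $4m$ cells touching an existing point. Each permutation of length $m+1$ arises at most $m+1$ times, so $\mathsf s_{m+1}\ge(m-3)\mathsf s_m$. As $\mathsf s_4=2$, we get $\mathsf s_{r+3}>\mathsf s_{r+1}$ for all $r\ge1$. ∎

### 4.4 Proof of Theorem 3

Put $\ell=\log n$, $L=2r$, $\rho=\ell^{-4}$ and $\eta=\ell^{C_1}\gamma$. The constant $C_1$ is chosen large in terms of the constants in Lemmas 1–4. Take $C_0=C_1+10$. Then $\eta\le\ell^{-10}$ and $\eta^r\le n^{-10}$.

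All graphs below have size $O(r)$. By Lemma 2, the $\|\cdot\|_\rho$ operator norms of $\Delta$ and of $\mathcal T^s$, $s\le r+1$, are at most $1$ and $e$ respectively.

*Truncation.* Lemma 4(b) gives $\mathbb E\operatorname{tr}\{I-M(P^{s+1})\}^{2r}\le p\eta^r\le n^{-9}$ for $s\le r$. So with probability at least $1-2/n$, both $\|I-M(P^{s+1})\|^{2r}\le n^{-8}$ and $|\xi_s|^2\le dn$. On this event $|T_s-U_s|=O(n^{-6})$. The test uses $n^{o(1)}$ statistics, with total weight at most $2^r=n^{o(1)}$. We may therefore replace every $T_s$ by $U_s$.

*Three bounds.* Let $h_l(P)=\mathbb E_Pu_l$. By Lemma 3, $h_l/p$ is a graph polynomial of size at most $C(l+1)$ and norm at most $\ell^{C(l+1)}$. Since $\Delta^rh_l$ is divisible by $\gamma^r$, Lemma 1 and (5) give
$$|\Delta^rh_l(P^0)|\le p\,\ell^{C(2r+1)}(\gamma/\rho)^r\le p\eta^r\qquad(l\le L). \tag{15}$$

By Lemma 3 and (4), $\operatorname{Var}u_{l,s}=pf(\gamma)$ for a polynomial $f$ with $\|f\|_\rho\le\ell^{C(l+1)}$. In the frozen limit this variance is $O(n^{-l})$. So (5) gives, for $s\le r$,
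$$\operatorname{Var}u_{0,s}\le p\ell^C,\qquad\operatorname{Var}u_{l,s}\le p\eta^l\quad(1\le l\le L). \tag{16}$$

Likewise $\operatorname{Var}\Delta^ih_l(P^1)=p\gamma f(\gamma)$, where $\|f\|_\rho\le\ell^{C(l+1)}$ and $f$ is divisible by $\gamma^{2i}$. The variable $\Delta^ih_l(P^1)$ is a linear combination of conditional expectations of the $u_{l,s}$. Its variance is therefore $O(n^{-l})$ in the frozen limit. Hence
$$\operatorname{Var}\Delta^ih_l(P^1)\le p\,\eta^{\max(2i+1,\,l)}\le p\,\eta^{(i+l+1)/2}\qquad(i<r,\ l\le L). \tag{17}$$

*Conclusion.* Put $h=\sum_{l\le L}h_l$. The identity $\sum_{s=1}^r(-1)^{s-1}\binom rs\mathcal T^{s-1}=\sum_{i<r}\Delta^i$ gives
$$\mathbb E(\hat m\mid P^1)=\sum_{i<r}\Delta^ih(P^1).$$
By (17), this has standard deviation $O(\sqrt p\,\eta^{1/4})$. Its mean is $\mathbb EU_0-\Delta^rh(P^0)$, which is $\mathbb EU_0+o(1)$ by (15). By (16), the Monte Carlo variance has expectation at most $4^rp\ell^C/B=o(p)$. Thus $\hat m=\mathbb EU_0+o_p(\sqrt p)$.

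Again by (16), $U_0-\mathbb EU_0=|\xi_0|^2-d+o_p(\sqrt p)$. By (2) with $L=0$, the cumulants of $(|\xi_0|^2-d)/\sigma$ converge to those of $N(0,1)$. ∎

### 4.5 Proof of Corollary 2

The critical values do not depend on the population means. Write $M=M(P^1)$, so that $\|M-I\|=o_p(1)$. Under the alternative, $T_{\rm FLRT}=(\xi_0+\nu)^\top M^{-1}(\xi_0+\nu)$ for a vector $\nu$ with $|\nu|^2=\Lambda$.

By (8) or Theorem 3, the critical value is $T_0+O_p(\sqrt p)=O_p(p)$. So the power tends to one if $\Lambda/p\to\infty$. A fixed alternative differs from the null in some basis coordinate, and that coordinate alone gives $\Lambda\ge cn$. This proves (a).

For (b), put $S=n^{-1}\sum_ix_ix_i^\top$ and $\xi^j=\sqrt n\,\pi_j\bar x_j$. The resolvent identity gives
$$\nu^\top M^{-1}\xi_0=\sum_j(\nu^\top S^{-1}\xi^j)\,(1+\xi^{j\top}M^{-1}\xi_0/n_j).$$
Given the $x_i$ up to sign, each first factor is centred with variance at most $\nu^\top S^{-1}\nu=O_p(\Lambda)$. Each second factor is $O_p(1)$. Hence $T_{\rm FLRT}=T_0+\Lambda+o_p(\sqrt p)$, and (b) follows from (8) or Theorem 3. ∎

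## 5 Discussion

For this statistic, the classical theory of the pivotal bootstrap extends to growing dimension with $p/n$ in place of $1/n$. One further factor $\sqrt p$ arises because the leading error is a shift in the mean of the statistic.

Several limitations remain.

- Condition (A2) requires all moments, whereas XWY require eight.
- The rate in Theorem 1(b) is proved for $p\ge n^\varepsilon$, and for exact bootstrap quantiles.
- We treat additive iteration, not Beran's prepivoting.
- The exponent $C_0$ is not optimised, and we do not cover $p$ proportional to $n$.
- The results are asymptotic, and we report no simulations.

## References

Albert, M. H., Atkinson, M. D. and Klazar, M. (2003). The enumeration of simple permutations. *J. Integer Seq.* 6, Article 03.4.4.

Bai, Z. and Silverstein, J. W. (2010). *Spectral Analysis of Large Dimensional Random Matrices*. Springer.

Beran, R. (1988). Prepivoting test statistics: a bootstrap view of asymptotic refinements. *J. Amer. Statist. Assoc.* 83.

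Chang, J. and Hall, P. (2015). Double-bootstrap methods that use a single double-bootstrap simulation. *Biometrika* 102.

Davidson, R. and MacKinnon, J. G. (2007). Improving the reliability of bootstrap tests with the fast double bootstrap. *Comput. Statist. Data Anal.* 51.

El Karoui, N. and Purdom, E. (2018). Can we trust the bootstrap in high-dimensions? The case of linear models. *J. Mach. Learn. Res.* 19.

Fang, X. and Koike, Y. (2024). Large-dimensional central limit theorem with fourth-moment error bounds on convex sets and balls. *Ann. Appl. Probab.* 34.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II. Wiley.

Hall, P. (1986). On the bootstrap and confidence intervals. *Ann. Statist.* 14.

Hall, P. (1992). *The Bootstrap and Edgeworth Expansion*. Springer.

Hall, P. and Martin, M. A. (1988). On bootstrap resampling and iteration. *Biometrika* 75.

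He, Y., Meng, B., Zeng, Z. and Xu, G. (2021). On the phase transition of Wilks' phenomenon. *Biometrika* 108.

James, G. S. (1954). Tests of linear hypotheses in univariate and multivariate analysis when the ratios of the population variances are unknown. *Biometrika* 41.

Koike, Y. (2024). High-dimensional bootstrap and asymptotic expansion. arXiv:2404.05006.

Koltchinskii, V. (2017). Asymptotically efficient estimation of smooth functionals of covariance operators. arXiv:1710.09072.

Koltchinskii, V. and Zhilova, M. (2021). Estimation of smooth functionals in normal models: bias reduction and asymptotic efficiency. *Ann. Statist.* 49.

Li, Y., Pan, G. and Zhou, W. (2026). When is Hotelling's $T^2$ asymptotically $F$-distributed? arXiv:2610.12903.

Mingo, J. A. and Speicher, R. (2012). Sharp bounds for sums associated to graphs of matrices. *J. Funct. Anal.* 262.

Pan, G. and Zhou, W. (2011). Central limit theorem for Hotelling's $T^2$ statistic under large dimension. *Ann. Appl. Probab.* 21.

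Pouzo, D. (2015). Bootstrap consistency for quadratic forms of sample averages with increasing dimension. *Electron. J. Stat.* 9.

Saulis, L. and Statulevičius, V. A. (1991). *Limit Theorems for Large Deviations*. Kluwer.

Song, F. and Feng, L. (2026). High dimensional bootstrap and asymptotic expansion for the $k$-th largest coordinate. arXiv:2604.04785.

Xu, C., Wood, A. T. A. and Yang, Y. (2025). Equivalence test for mean functions from multi-population functional data. arXiv:2509.24242.

Zhilova, M. (2022). New Edgeworth-type expansions with finite sample guarantees. *Ann. Statist.* 50.

## 6 Supplementary Materials: Proofs of Main Lemmas

Bounding moments by graph structure is standard in random matrix theory; see Mingo and Speicher (2012). Lemma 5 is an instance of the method of cumulants (Saulis and Statulevičius, 1991).

**Proof of Lemma 1.** Choose a spanning forest, and expand each of the other $\beta(\Gamma)$ edges in coordinates. This produces $d^{\beta(\Gamma)}$ forest integrals. In each, every vertex carries a product of linear forms $\langle u,x_v\rangle$ with $|u|=1$.

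Integrate out a leaf $v$ carrying the product $f(x_v)$. The result is the linear form $\langle\mathbb E f(x_v)x_v,\cdot\rangle$ at its neighbour. By Hölder's inequality and (1),
$$|\mathbb Ef(x_v)x_v|=\sup_{|u|=1}\mathbb Ef(x_v)\langle u,x_v\rangle\le(CN^\vartheta)^{\deg v}.$$
Normalise this form and repeat. The last vertex of each component obeys the same bound. The degrees sum to at most $2N$, and $d\le kp$. ∎

**Proof of Lemma 2.** The value $J_\Gamma(P')$ is an average over assignments of sample indices to vertices. Classify the assignments by the partition $\varpi$ of the vertices according to equal indices. Say that $\varpi$ has $t$ *merges* if it has $t$ fewer blocks than there are vertices.

If colour $j$ has $v_j$ vertices and $b_j$ blocks, the proportion of assignments inducing $\varpi$ is
$$\prod_j\frac{(n_j)_{b_j}}{n_j^{v_j}}=n^{-t}\prod_j\pi_j^{b_j-v_j}\prod_{i<b_j}\Big(1-\frac{i\gamma}{p\pi_j}\Big). \tag{18}$$
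Each such assignment has expectation $p^{\beta(\Gamma/\varpi)-\beta(\Gamma)}J_{\Gamma/\varpi}(P)$.

Identifying two vertices raises $\beta$ by one if they lie in the same component, and otherwise leaves it unchanged. So the coefficient of $J_{\Gamma/\varpi}$ is divisible by $\gamma^t$ and has norm at most $(\rho/\pi_*)^te^{N^2\rho/\pi_*}$. For $t=0$, it differs from one by a multiple of $\gamma$ of norm at most $e^{N^2\rho/\pi_*}-1$. There are at most $N^{2t}$ partitions with $t$ merges. Summing over $t$ proves all the claims. ∎

**Proof of Lemma 3.** Let $y_1,\dots,y_n$ be the sample from $P$, and put $m=a+a'$. Expanding $M(P')$ writes $u_l$ as $n$ times a combination of at most $C^{l+1}$ averages of monomials. Each monomial is a product of inner products along disjoint paths. Its vertices, which we call *slots*, each range over one group. The two slots coming from $\xi$ carry centred vectors $y_i-\mu(P_j)$; call them *end slots*.

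Expand the cumulant multilinearly, and classify the index assignments by their partition of all the slots. The cumulant of the $m$ monomials vanishes unless

1. the partition connects all $m$ monomials, and
2. no end slot is a singleton.

Consider a surviving partition with $t$ merges. Condition 1 gives $t\ge m-1$. Write each $\mu(P_j)$ as an integral over a new vertex, keeping the displaced slot as an isolated vertex. The moment–cumulant formula then gives a signed sum of at most $N^{CN}$ graph integrals.

Each graph arises from the disjoint union of the $m$ original graphs by making some of the $t$ identifications. When all are made, at least $m-1$ of them join different components. The cycle rank therefore rises by at most $t-m+1$, and omitting identifications cannot increase it. By (18), the partition contributes
$$n^{a-t}p^{t-m+1}=n^{1-a'}\gamma^{t-m+1}$$
times a graph polynomial of size at most $CN$ and norm at most $N^{CN}$. There are at most $N^{CN}$ partitions, which proves the first claim.

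The number $t$ is at least half the number of slots in non-singleton blocks. If $a'=0$, there are at least $2m$ such slots. If $a'=1\le a$, there are at least $2m-1$. In both cases $t\ge m$, which gives divisibility by $\gamma$.

Finally let $a'=0$ and $t=m$. Then the end slots are paired, and all other slots are singletons. The pairing joins the monomials in one cycle, which can be done in $2^{m-1}(m-1)!$ ways. The cumulant equals the expectation of the product, because any splitting of the cycle isolates a centred vector.

Replace the last product in (18) by one and sum over monomials. Each pairing then gives $\operatorname{tr}\{(MW)^m\}(P)$, since $W$ is symmetric. The error from this replacement, and all terms with $t>m$, lie in $p\gamma\mathcal G$. This proves (2). ∎

**Proof of Lemma 4.** (a) The power $J_\Gamma^q$ is the integral of $q$ disjoint copies of $\Gamma$. Apply Lemma 2 $s$ times with $\rho=\gamma$, and then Lemma 1.

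(b) The function $p^{-1}\operatorname{tr}(I-M)^{2m}$ is a graph polynomial of size at most $Cm$ and norm at most $C^m$, because its graphs are cycles or unions of paths. Its expectation at $P^s$ is $O(\gamma^m)$ in the frozen limit. Apply Lemmas 1 and 2 and (5) with $\rho=1/(Csm^2)$.

(c) We have $\mathbb E|\xi_s|^2=\mathbb E\operatorname{tr}M(P^s)$. This equals $d$ for $s=0$ and does not increase with $s$. By Lemma 3, the $m$th conditional moment of $|\xi_s|^2$ lies in $p^m\mathcal G$. The remaining claims follow from (a), (b) and Markov's inequality with large fixed powers. ∎

**Proof of Lemma 5.** Assume $\kappa_1=0$, and put $h(z)=\exp(\sum_{m=2}^J\kappa_mz^m/m!)$. Its Taylor coefficients of order $m\le J$ are $\mathbb ER^m/m!$. On $|z|=\sqrt J$ we have $|h|\le e^J$ for large $n$. By Cauchy's estimate, its $m$th coefficient is at most $e^JJ^{-m/2}$ in absolute value.

Compare both $\mathbb Ee^{itR}$ and $h(it)$ with their common Taylor polynomial of degree $J-1$. Since $J$ is even, for $|t|\le\log^2n$ we get
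$$|\mathbb Ee^{itR}-h(it)|\le3(e|t|/\sqrt J)^J=O(|t|n^{-A-1}).$$

Let $\epsilon=(\kappa_2-1,\kappa_3,\dots,\kappa_{m_0})$. In $h(it)e^{t^2/2}$, drop the cumulants of order above $m_0$ and truncate the exponential series at order $m_0$. For large fixed $m_0$ the error is again $O(|t|n^{-A-1})$. This gives
$$\mathbb Ee^{itR}=e^{-t^2/2}\{1+E(it;\epsilon)\}+O(|t|n^{-A-1}),$$
where $E$ is a fixed polynomial with $E(0;\epsilon)=E(it;0)=0$.

Let $F(x;\epsilon,\tau)$ vanish at $-\infty$ and have Fourier–Stieltjes transform $e^{-(1+\tau^2)t^2/2}\{1+E(it;\epsilon)\}$. Esseen's smoothing inequality (Feller, 1971, Section XVI.3), with cutoff $n^A$, and (6) give
$$\sup_x|\mathbb P(R+\tau\zeta\le x)-F(x;\epsilon,\tau)|=O(n^{-A}).$$

The function $F$ is smooth, and $\partial_xF\to\phi$ uniformly as $(\epsilon,\tau)\to0$. By the implicit function theorem, $F=1-\alpha$ has a smooth root $x(\epsilon,\tau)$ near $z_\alpha$. Let $\Pi$ be its Taylor polynomial in $\epsilon$ of degree $m_0$. Its error is $O(n^{-A})$. Integrating $\partial_xF$ from $\tilde\theta$ to $\tilde\theta+x$ finishes the proof. ∎

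**Proof of Lemma 6.** By (A3), $x_i=x_i'+x_i''$, where $x_i''\sim N(0,C_{j(i)}/\vartheta)$ is independent of $x_i'$. Let $\varphi(t)$ be the conditional characteristic function in question. By Fubini's theorem and Markov's inequality, it suffices to show that $\sup_{|t|\ge\log^2n}\mathbb E|\varphi(t)|^2=O(n^{-D})$ for every $D$.

We use the following identity for $Z\sim N(0,1)$:
$$|\mathbb Ee^{it(bZ+\lambda Z^2)}|=(1+4t^2\lambda^2)^{-1/4}\exp\Big\{-\frac{t^2b^2}{2(1+4t^2\lambda^2)}\Big\}. \tag{19}$$

*The case $s=0$.* Condition on all $x_i'$ and on the within-group residuals of the $x_i''$. This fixes $W(P^1)$ and $f(P^1)$, while $\xi_0$ is Gaussian with covariance $I/\vartheta$. Since $W(P^1)\succeq I/2$ w.o.p., (19) bounds the conditional modulus by $\exp\{-c\min(t^2,d)\}$.

*The case $s\ge1$.* Let $v$ be the weights of $P^s$. Draw two conditionally independent samples from $P^s$, with weights $w$ and $w^\dagger$. Write $R,\xi,W$ and $R^\dagger,\xi^\dagger,W^\dagger$ for the corresponding quantities. Then $\mathbb E|\varphi(t)|^2=\mathbb Ee^{it(R-R^\dagger)}$. Observations omitted from both samples affect only the centring, and they provide the smoothing.

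Suppose a group has a set of at least $cn$ indices of weight one at some level. At the next level, the expected number of these with weight zero is at least $c'n$, and the same holds for weight one. Changing one draw alters either count by at most two. Repeated use of McDiarmid's inequality shows that, w.o.p., each group has at least $cn$ indices of each of the types $(v_i,w_i,w_i^\dagger)=(1,0,0)$ and $(1,1,0)$. Also $\max_iv_i\prec1$, since each weight has bounded moments.

Let $\mathcal O=\{i:w_i=w_i^\dagger=0\}$ and $\psi=-n^{-1/2}\sum_{i\in\mathcal O}v_ix_i''$. Condition on the weights, on all $x_i'$, and on $x_i''$ for $i\notin\mathcal O$. Both samples are then fixed. The vector $\psi$ is Gaussian, and its covariance lies between $cI$ and $(\max v_i^2)I$. The vectors $\xi_\circ=\xi-\psi$ and $\xi_\circ^\dagger=\xi^\dagger-\psi$ are fixed, and
$$R-R^\dagger=\text{const}+\frac{2\psi^\top z+\psi^\top(W-W^\dagger)\psi}{\sigma},\qquad z=W\xi_\circ-W^\dagger\xi_\circ^\dagger .$$

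By Lemma 4, $\|W-I\|$ and $\|W^\dagger-I\|$ are $\prec\sqrt\gamma$, while $|\xi_\circ|$ and $|\xi_\circ^\dagger|$ are $\prec\sqrt p$. Hence $|z-(\xi-\xi^\dagger)|\prec\sqrt{p\gamma}$.

Given only the weights and the $x_i'$, the vector $\xi-\xi^\dagger$ is Gaussian with covariance at least $cI$, because of the indices of type $(1,1,0)$. Bounding its density shows that it lies in the ball of radius $c''\sqrt d$ with probability at most $e^{-d}$, for small $c''$. So $|z|^2\ge c\,d$ w.o.p.

Now standardise $\psi$ and diagonalise the quadratic part. W.o.p., the linear coefficients have squared norm at least $c$, and the eigenvalues are at most $1/\sigma$ in absolute value. By (19), the conditional modulus is at most $\exp\{-c\min(t^2,d)\}$. The exceptional events do not depend on $t$, and $d\ge n^\varepsilon$. This proves the required bound. ∎
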